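# Exact asymptotic limits of covariate selection for doubly robust estimation in very sparse models

Claude

*Autonomous unpublished manuscript*

## Summary

Koch, Vock, and Wolfson (2018) select covariates jointly for a treatment model and an outcome model, and allow the number of covariates $p$ to be exponentially large in the sample size $n$. We determine the best worst-case accuracy that any method can reach for the average causal effect in such settings. Suppose that the outcome lies in $[0,1]$, the propensity score lies in $[\eta,1-\eta]$, and either a logistic treatment model or an arm-specific linear outcome model holds with $s$ covariates. Here $s$ and $\eta$ are known, $\eta$ is fixed, and $\log(2s)=o(\log p)$. The shortest uniformly valid, equal-tailed, fixed-length confidence interval then has half-length
$$\{1+o(1)\}\left\{\frac{z}{2\sqrt{nw}}+\rho\Big(\frac{s\log p}{n}\Big)\right\},\qquad w=\eta(1-\eta),$$
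where $z$ is the normal critical value. The function $\rho(\kappa)$ is the worst-case sensitivity bound for an *unmeasured* confounder carrying $\kappa$ nats of information about treatment and outcome. Its slope at zero is $\sqrt{1-3w}/(2w)$. The formula is unchanged when both models hold on the same $s$ covariates, provided that $s\log p=o(n)$ or that each covariate contributes at least three columns. In these cases full double robustness has no first-order minimax cost. With $2^n$ independent binary covariates and one confounder, no estimator has smaller limiting worst-case error than one that ignores the covariates. The estimator attaining the formula enumerates subsets and is not a practical algorithm.

**Keywords:** Average treatment effect; Double robustness; Minimax lower bound; Sensitivity analysis; Variable selection

## 1. Introduction

Measuring a confounder helps only if the analyst can find it. Among many candidate covariates, some will by chance look as strongly related to treatment and outcome as a true confounder does. Every selection procedure therefore leaves some confounding behind, and it is natural to ask how much is unavoidable.

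The GLiDeR procedure of Koch, Vock, and Wolfson (2018) gives this question a specific form. It adds the treatment and outcome losses and penalizes the coefficients of each covariate as one group, pooling the evidence from both models. Its theory covers a bounded number of outcome-related covariates with $\log(2p)\le n$, and consistency is stated for $p=o(e^n)$. Its double robustness is partial, because confounders with no linear association with the outcome must be assumed away. We ask what accuracy is possible over this range of $p$, and how much of it is lost by giving up the group structure and demanding full double robustness.

Earlier work addresses such questions through rates. Cai and Guo (2017) obtained the rate $n^{-1/2}+s\log p/n$ for confidence intervals in sparse linear regression, and Verzelen (2012) studied the breakdown of Gaussian regression when $s\log(p/s)$ exceeds $n$. For the average causal effect (ACE), Athey, Imbens, and Wager (2018) require only a sparse outcome model, and Wang and Shah (2024) only a sparse treatment model. Liu, Wang, and Wang (2024) give one estimator that is root-$n$ consistent if either model has sparsity $o(\sqrt n/\log p)$. Gu et al. (2026) extend rates of this type to general function classes, with a matching lower bound in the partial linear model. These results leave constant factors undetermined, so they cannot compare two classes with the same rate. Nor do they give the limiting error when $s\log p$ is proportional to $n$.

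We find the exact first-order minimax interval length for bounded outcomes and fixed overlap, when $\log(2s)=o(\log p)$. To our knowledge the constant, the limit in the exponential regime, and the exact comparison between the two classes are new. The main tools are borrowed. The lower bound uses the soft covering argument of Wyner (1975) and Han and Verdú (1993). The upper bound uses defensive forecasting (Vovk, Takemura, and Shafer, 2005), tests of convex hypotheses (Goldenshluger, Juditsky, and Nemirovski, 2015), and sequentially estimated scores (Luedtke and van der Laan, 2016). The bounds match because fixing either nuisance function leaves a convex set of laws on which the effect is affine. One test per sign then covers all values of the other nuisance function.

Section 2 defines the problem and the sensitivity bound, and Section 3 constructs the estimator. The main theorem is in Section 4, an example within GLiDeR's own working models is in Section 5, and limitations are discussed in Section 6. The Appendix contains the proofs.

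## 2. Preliminaries

### 2.1 Working models and interval length

We observe $n$ independent copies of $(\mathbf V,O)$, where $O=(A,Y)$, $A\in\{0,1\}$, $Y\in[0,1]$, and $\mathbf V=(V_1,\dots,V_p)$. Each $V_j$ lies in $\mathbb R^d$, with $d$ fixed. The case $d>1$ describes a covariate grouped with its transformations, as GLiDeR allows. Let $\pi(\mathbf V)=P(A=1\mid\mathbf V)$ and $\mu_a(\mathbf V)=E(Y\mid A=a,\mathbf V)$. We assume $\eta\le\pi(\mathbf V)\le1-\eta$ for a fixed $\eta\in(0,1/2)$. Under ignorability the ACE is $\Delta=E\{\mu_1(\mathbf V)-\mu_0(\mathbf V)\}$.

For a set $S$ of $s$ covariates, the working models are
$$\operatorname{logit}\pi(\mathbf V)=\gamma_0+\sum_{j\in S}\gamma_j^\top V_j,\tag{1}$$
$$\mu_a(\mathbf V)=\alpha_{a0}+\sum_{j\in S}\alpha_{aj}^\top V_j,\qquad a=0,1.\tag{2}$$
We compare two classes, neither of which otherwise restricts the law of $\mathbf V$.

- In the *doubly robust class* $\mathcal P_\cup$, either (1) or (2) holds for some $S$. The other nuisance function may depend arbitrarily on all $p$ covariates.
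- In the *group class* $\mathcal P_\cap$, both hold for the same $S$, and $O$ is independent of $\mathbf V$ given $(V_j)_{j\in S}$.

Fix $\delta\in(0,1/2)$ and put $z=\Phi^{-1}(1-\delta)$, where $\Phi$ is the standard normal distribution function. Let $r_n(\mathcal P)$ be the infimum of those $r\ge0$ for which some possibly randomized estimator satisfies
$$P(\hat\Delta-\Delta>r)\le\delta\quad\text{and}\quad P(\hat\Delta-\Delta<-r)\le\delta\qquad\text{for all }P\in\mathcal P.$$
With natural logarithms and $w=\eta(1-\eta)$, write
$$\kappa_n=\frac{s\log p}{n},\qquad \sigma=\frac1{2\sqrt w},\qquad L=\frac{\sqrt{1-3w}}{2w},\qquad \rho_\infty=\frac{1-2\eta}{2(1-\eta)}.$$

### 2.2 The doubly robust score

Let $\mathcal T\subset\mathbb R^4$ be the convex set of laws $t$ of $(A,Y)$ on $\{0,1\}^2$ with treatment probability $\pi_t\in[\eta,1-\eta]$. Write $\mu_{0t},\mu_{1t}$ for the arm means and $\tau(t)=\mu_{1t}-\mu_{0t}$. The expectation of $f$ under $t$ is $t[f]$, and $D(t\|q)$ is the Kullback–Leibler divergence. The usual doubly robust score at $q\in\mathcal T$ is
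$$\varphi_q(a,y)=\tau(q)+\frac{a(y-\mu_{1q})}{\pi_q}-\frac{(1-a)(y-\mu_{0q})}{1-\pi_q}.$$
Direct calculation gives its remainder,
$$R(t,q):=\tau(t)-t[\varphi_q]=(\pi_q-\pi_t)\left\{\frac{\mu_{1t}-\mu_{1q}}{\pi_q}+\frac{\mu_{0t}-\mu_{0q}}{1-\pi_q}\right\}.\tag{3}$$

**Lemma 1.** *For all $t,q\in\mathcal T$, $|R(t,q)|\le L\,D(t\|q)$ and $q[\varphi_q^2]\le\sigma^2$.*

### 2.3 A sensitivity bound with an information budget

A *configuration* is a finitely supported random triple $(Q,T^+,T^-)$ in $\mathcal T^3$ with $E(T^\pm\mid Q)=Q$. Put $I^\pm=E\,D(T^\pm\|Q)$ and define, with the supremum over configurations,
$$\rho(\kappa)=\sup\left\{\tfrac12E\{\tau(T^+)-\tau(T^-)\}:\ \tfrac12(I^++I^-)\le\kappa\right\}.\tag{4}$$

Think of $Q$ as the law of $(A,Y)$ in a subject's measured stratum. The variables $T^+$ and $T^-$ are two rival unmeasured confounders, each recording the law of $(A,Y)$ given that confounder. Both reproduce the observed distribution, and $I^\pm$ is the conditional mutual information between the confounder and $(A,Y)$. Thus $2\rho(\kappa)$ is the largest disagreement about the ACE that the budget permits. Jin, Ren, and Zhou (2022) study related divergence-based sensitivity models, in which the analyst chooses the budget. Here the budget will be determined by $n$, $p$, and $s$.

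**Lemma 2.** *The function $\rho$ is concave and nondecreasing, with $\rho(\kappa)\le\min(L\kappa,\rho_\infty)$. Moreover, $\rho(\kappa)/\kappa\to L$ as $\kappa\downarrow0$, and $\rho(\kappa)=\rho_\infty$ whenever*
$$\kappa\ge h(\eta):=-\eta\log\eta-(1-\eta)\log(1-\eta).$$

## 3. The estimator

### 3.1 Notation

Fix $\varepsilon\in(0,1/4)$. Replace each $Y_i$ by a Bernoulli variable with mean $\varepsilon+(1-2\varepsilon)Y_i$. This preserves (1) and (2) and changes the ACE to $\Delta_\varepsilon=(1-2\varepsilon)\Delta$. The law $t_i$ of the new $O_i$ given $\mathbf V_i$ belongs to
$$\mathcal T_\varepsilon=\{t\in\mathcal T:\varepsilon\le\mu_{0t},\mu_{1t}\le1-\varepsilon\}.$$
This set is compact and convex, and its cell probabilities are at least $\eta\varepsilon$.

Condition on $\mathbf V_1,\dots,\mathbf V_n$ and let $b_0=2+\operatorname{logit}(1-\eta)$. For each $S$, the linear predictors evaluated at the $n$ subjects form a space of dimension at most $sd+1$. Its sup-norm ball of radius $b_0$ has a $1/n$-net with at most $(1+2b_0n)^{sd+1}$ points, which can be chosen greedily from rational coefficient vectors.

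A *treatment candidate* is the inverse logit of a net point, clipped to $[\eta,1-\eta]$. An *outcome candidate* is a pair of points from one net, clipped to $[\varepsilon,1-\varepsilon]$. Allowing repetitions, we have a nonrandom number $M$ of candidates, with
$$\log M=s\log p+O(s\log n).\tag{5}$$

Let $\mathcal F_{mi}$ consist of the laws in $\mathcal T_\varepsilon$ that agree with candidate $m$ at subject $i$. This fixes either $\pi_t$ or $(\mu_{0t},\mu_{1t})$. In both cases **$\mathcal F_{mi}$ is convex and $\tau$ is affine on it**. For each $P\in\mathcal P_\cup$ there is a candidate $m^*$, depending on $P$ and the covariates, such that every $t_i$ is within $1/n$ of $\mathcal F_{m^*i}$ in sup-norm.

### 3.2 Simultaneous forecasting of treatment and outcome

The procedure takes a constant $\lambda>0$ and functions $f_q^+,f_q^-,\psi_q$ on $\{0,1\}^2$. These must depend continuously on $q\in\mathcal T_\varepsilon$, must not depend on $n$, and must satisfy
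$$B_q^\pm(t):=\pm\tau(t)-t[f_q^\pm]\le\lambda D(t\|q)\qquad(t,q\in\mathcal T_\varepsilon).\tag{6}$$

Against a forecast $q$ of $O_i$, candidate $m$ places two bets with payoffs
$$e^{m\pm}_{i,q}(o)=\frac{t^*(o)}{q(o)},\qquad t^*=\operatorname*{argmin}_{t\in\mathcal F_{mi}}\left\{D(t\|q)-\frac{1-\varepsilon}{\lambda}B_q^\pm(t)\right\}.\tag{7}$$
The objective is jointly continuous and strictly convex in $t$ on $\mathcal F_{mi}$. Hence $t^*$ is unique and continuous in $q$. A further bet, $e^0_q=1+n^{-1/2}(\psi_q-q[\psi_q])$, is positive for large $n$. After forecasts $q_1,\dots,q_i$, the total capital is
$$W_i=\frac12\prod_{l\le i}e^0_{q_l}(O_l)+\frac1{4M}\sum_{m,\pm}\prod_{l\le i}e^{m\pm}_{l,q_l}(O_l),\qquad W_0=1.$$

If the next forecast is $q$, then $W_i/W_{i-1}=e_q(O_i)$. The function $e_q$ is determined by the covariates and the past, is continuous in $q$, and satisfies $q[e_q]=1$. By Brouwer's theorem, the map sending $q$ to the Euclidean projection of $q+e_q$ onto $\mathcal T_\varepsilon$ has a fixed point. At that point $\langle t-q,e_q\rangle\le0$, that is, $t[e_q]\le1$, for all $t\in\mathcal T_\varepsilon$. We may therefore let $q_i$ be the first point of a fixed dense sequence in $\mathcal T_\varepsilon$ with
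$$\max_{t\in\mathcal T_\varepsilon}t[e_{q_i}]\le1+1/n.\tag{8}$$

### 3.3 Choosing the scores

When $\kappa_n\to0$, take $f_q^\pm=\pm\varphi_q$, $\lambda=L$, and $\psi_q=\varphi_q^2$. Lemma 1 gives (6). When $\kappa_n\to\kappa\in(0,\infty)$, take the following scores and $\psi_q=f_q^++f_q^-$.

**Lemma 3.** *Let $x\mapsto c_0+\lambda_0x$ be a supporting line of $\rho$ at $\kappa\in(0,\infty)$. There are continuous scores satisfying (6) with $\lambda=\lambda_0+\varepsilon$ and with $q[f_q^++f_q^-]\le2c_0+2\varepsilon$ for all $q\in\mathcal T_\varepsilon$.*

### 3.4 Implementation

*Step 1.* Randomize the outcomes and list the candidates.

*Step 2.* Compute $q_1,\dots,q_n$ in order from (8).

*Step 3.* Let $\bar f^\pm=n^{-1}\sum_if^\pm_{q_i}(O_i)$ and $\tilde\Delta=(\bar f^+-\bar f^-)/2$. In the case $\kappa_n\to0$, add $\{(\sigma^2-\hat\nu)_+/n\}^{1/2}Z$ to $\tilde\Delta$, where $\hat\nu$ is the empirical variance of the $\varphi_{q_i}(O_i)$ and $Z$ is an independent standard normal variable. Report $\hat\Delta=\tilde\Delta/(1-2\varepsilon)$.

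The added noise serves only to make the limiting variance nonrandom.

## 4. Asymptotic results

### 4.1 The minimax interval length

**Theorem 1.** *Fix $\eta$, $\delta$, and $d$, and let $n\to\infty$ with $s\ge1$ and $\log(2s)=o(\log p)$. Then*
$$r_n(\mathcal P_\cup)=\{1+o(1)\}\left\{\frac{z\sigma}{\sqrt n}+\rho(\kappa_n)\right\}.\tag{9}$$
*The same formula holds for $r_n(\mathcal P_\cap)$ if $\kappa_n\to0$ or $d\ge3$.*

In particular, when $s\log p=o(n)$, both classes have minimax half-length
$$\{1+o(1)\}\left\{\frac{z}{2\sqrt{nw}}+\frac{\sqrt{1-3w}}{2w}\cdot\frac{s\log p}{n}\right\}.$$
For a 95% interval with $\eta=0.1$, the expression in braces is about $3.27/\sqrt n+4.75\,s\log p/n$.

The theorem has three consequences under its assumptions. First, knowing that both models hold on a common support does not improve even the leading constant. Second, uniform consistency over $\mathcal P_\cup$ is possible exactly when $s\log p=o(n)$. This needs no eigenvalue condition and no assumption that confounders have nonzero linear outcome coefficients. Third, if $\kappa_n\ge h(\eta)$, the limit is $\rho_\infty$. That value is attained by the sample mean of
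$$f_0(A,Y)=\frac{(2A-1)(Y-1/2)}{1-\eta},\tag{10}$$
which uses no covariates.

GLiDeR's outcome model has the same slopes in both arms. Formula (9) also holds for the union of that model with (1). This union lies inside $\mathcal P_\cup$, and all the laws in our lower bounds satisfy (1).

### 4.2 Why the bounds agree

The upper bound rests on the fact that the forecasts lose only about $\log M$ nats, however complicated the unmodeled nuisance function is. Let $K_i=\min_{t\in\mathcal F_{m^*i}}D(t\|q_i)$.

**Proposition 1.** *Under (6), there are $c,C>0$, depending only on $\eta$, $\varepsilon$, $\lambda$, and the scores, such that the following holds for large $n$. For every $P\in\mathcal P_\cup$, with probability at least $1-5/n$ and for both signs,*
$$\sum_iB^\pm_{q_i}(t_i)+c\sum_iK_i\le\frac{\lambda\log M}{1-\varepsilon}+C\log n,\tag{11}$$
$$\sum_i\{\psi_{q_i}(O_i)-q_i[\psi_{q_i}]\}\le C\sqrt n\log n.\tag{12}$$

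Conversely, nearly the same amount of information can be hidden among the covariates. Let $(Q,T)$ be finitely supported in $\mathcal T^2$ with $E(T\mid Q)=Q$. For $\beta\in(0,1]$ put
$$I_\beta=\frac1\beta\Big\{E\sum_{o:\,Q(o)>0}T(o)^{1+\beta}Q(o)^{-\beta}-1\Big\},$$
which tends to $E\,D(T\|Q)$ as $\beta\downarrow0$. Give each subject a value of $Q$, conditionally independent copies $T_1,\dots,T_J$ of $T$ given $Q$, and an independent stratum $G$ uniform on $\{1,\dots,s\}$. Under $P_0$, draw $O$ from $Q$. Under $P_{\mathbf j}$, where $\mathbf j\in\{1,\dots,J\}^s$, draw $O$ from $T_{j_G}$.

**Proposition 2.** *In total variation distance,*
$$\operatorname{TV}\Big(J^{-s}\sum_{\mathbf j}P_{\mathbf j}^n,\ P_0^n\Big)\le2s\exp\left\{-\frac{\beta}{1+\beta}\Big(\log J-\frac{nI_\beta}{s}\Big)\right\}.\tag{13}$$

The bound persists if we observe only $O$ and covariates generated from $(G,Q,T_1,\dots,T_J)$ by a common random mechanism.

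## 5. An example with one confounder

The obstruction already appears with uncorrelated covariates and a constant treatment effect.

**Corollary 1.** *Fix $\theta\in(0,1]$ and let $\mathbf V$ consist of $p\ge2^{\theta n}$ independent fair signs. Consider the laws in $\mathcal P_\cap$ with $s=d=1$ and equal outcome slopes in the two arms. Over these laws, every estimator satisfies*
$$\liminf_{n\to\infty}\ \sup_PP\big(|\hat\Delta-\Delta|\ge g_\theta\big)\ge\frac12,\qquad g_\theta=\frac{2\theta\eta(1-2\eta)}{1-\theta(1-2\eta)^2}.$$

*Proof.* Order the cells $(a,y)$ as $11,10,01,00$. Let $Q$ be the uniform law and, for a fair sign $U$, let
$$T=Q+U\sqrt\theta\,\big(\eta-\tfrac14,\ -\tfrac14,\ \tfrac14,\ \tfrac14-\eta\big).$$
Then $\pi_T=1/2-U\sqrt\theta(1/2-\eta)$, so $T\in\mathcal T$. For both values of $U$,
$$\tau(T)=\frac{T(11)T(00)-T(10)T(01)}{\pi_T(1-\pi_T)}=g_\theta.$$
Every function of a sign is affine in that sign. Taking $U=V_j$ therefore gives (1) and (2) with equal slopes.

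Let $k(x)=(1+x)\log(1+x)+(1-x)\log(1-x)$. Its power series has only nonnegative even terms, so $k(x)\le2x^2\log2$ for $|x|\le1$. Hence
$$D(T\|Q)=\tfrac14\big[k(\sqrt\theta)+k\{\sqrt\theta(1-4\eta)\}\big]<\theta\log2.$$
By Proposition 2 with $J=p$ and small $\beta$, the mixture over $j$ approaches in total variation the law under which $O$ is uniform and independent of $\mathbf V$. Replacing $Y$ by $1-Y$ gives a second mixture, with ACE $-g_\theta$, that approaches the same law. The two error probabilities of the test based on the sign of $\hat\Delta$ thus sum to at least $1-o(1)$. ∎

Since $g_1=\rho_\infty$, the covariate-free estimator (10) is asymptotically minimax at $p=2^n$. This value of $p$ is $o(e^n)$, both of GLiDeR's working models are correct, and the confounder has a fixed nonzero outcome slope. The growth condition $o(e^n)$ of Koch et al. (2018) must therefore be read as $\log p=o(n)$, as their rate $\sqrt{\log p/n}$ suggests. No other estimator can extend that range.

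## 6. Discussion

Under the assumptions of Theorem 1, having to find $s$ covariates among $p$ is as costly in the worst case as failing to measure a confounder with $s\log p/n$ nats of information. By the chain rule, that information is the sum of a treatment term and an outcome term. GLiDeR's summed loss thus has the right form for measuring how visible a confounder is. The common support imposed by its penalty is not needed to reach the minimax bound.

The theorem compares worst cases at a common overlap level. It does not rule out gains at particular distributions, such as those Koch et al. (2018) observe from excluding instruments. Instruments count toward $s$ when only the treatment model holds, and are unrestricted when the outcome model holds. We have not determined the general constant when the effect is known to be homogeneous, or the limit for $\mathcal P_\cap$ at general $\kappa>0$ when $d<3$.

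Two further limitations matter. The condition $\log(2s)=o(\log p)$ includes the bounded sparsity considered for GLiDeR, but under it the second term of (9) matters only when $p$ grows faster than every power of $n$. Also, our estimator examines every subset of size $s$. Whether a method as fast as the group lasso can attain the same constant remains open.

## Appendix A. Proofs of the lemmas

**Proof of Lemma 1.** Move from a law $t$ with positive cells along a line with direction $v$, where $\sum_ov(o)=0$. Denote derivatives along the line by dots. The Fisher information is $\sum_ov(o)^2/t(o)=x^2+y^2$, where
$$x^2=\frac{\dot\pi^2}{\pi(1-\pi)},\qquad y^2=\frac{\pi\dot\mu_1^2}{\mu_1(1-\mu_1)}+\frac{(1-\pi)\dot\mu_0^2}{\mu_0(1-\mu_0)}.$$
Equation (3) gives $\ddot\tau=-2\dot\pi\{\dot\mu_1/\pi+\dot\mu_0/(1-\pi)\}$. By Cauchy–Schwarz and $\mu_a(1-\mu_a)\le1/4$,
$$|\ddot\tau|\le|xy|\sqrt{\pi(1-\pi)\{\pi^{-3}+(1-\pi)^{-3}\}}=2|xy|L(\pi)\le L(\pi)(x^2+y^2),\tag{14}$$
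where
$$L(\pi)=\frac{\sqrt{1-3\pi(1-\pi)}}{2\pi(1-\pi)}\le L.$$

Along the segment from $q$ to $t$, both $R(\cdot,q)$ and $D(\cdot\|q)$ start with value and slope zero. Their second derivatives are $\ddot\tau$ and $x^2+y^2$. Integrating (14) twice proves the first claim for laws with positive cells. For other laws, mix both with a vanishing amount of the uniform law, and use continuity of $R$ and joint convexity of $D$.

For the second claim, put $x_a=\mu_{aq}-1/2$. Then
$$q[\varphi_q^2]=\frac1{4\pi_q(1-\pi_q)}+(x_1-x_0)^2-\frac{x_1^2}{\pi_q}-\frac{x_0^2}{1-\pi_q}\le\sigma^2,$$
again by Cauchy–Schwarz. ∎

**Proof of Lemma 2.** Monotonicity is immediate. A mixture of configurations is a configuration, and the objective and constraint in (4) are linear under mixing. This gives concavity. Since $E\{\tau(T^\pm)-\tau(Q)\}=E\,R(T^\pm,Q)$, Lemma 1 gives $\rho(\kappa)\le L\kappa$.

For $f_0$ in (10),
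$$\tau(t)-t[f_0]=\Big(\mu_{1t}-\frac12\Big)\Big(1-\frac{\pi_t}{1-\eta}\Big)-\Big(\mu_{0t}-\frac12\Big)\Big(1-\frac{1-\pi_t}{1-\eta}\Big).$$
The two factors involving $\pi_t$ are nonnegative and sum to $2\rho_\infty$, so
$$|\tau(t)-t[f_0]|\le\rho_\infty.\tag{15}$$
As $E\,T^+[f_0]=E\,T^-[f_0]$, it follows that $\rho\le\rho_\infty$.

Write $\bar t$ for the image of $t$ under $y\mapsto1-y$, so that $\tau(\bar t)=-\tau(t)$. In coordinates $(\pi,\mu_0,\mu_1)$, let $T^+$ equal
$$\Big(\eta,\ \frac{(1-\eta)^2+\eta^2}{2(1-\eta)^2},\ 1\Big)\ \text{ with probability }1-\eta,\qquad(1-\eta,0,0)\ \text{ with probability }\eta.$$
Its mean $Q$ has both arm means equal to $1/2$, so $T^-=\bar T^+$ has the same mean. The objective in (4) equals $\rho_\infty$. Each $I^\pm$ is a mutual information, and is at most the entropy $h(\eta)$ of $T^\pm$. Thus $\rho\{h(\eta)\}=\rho_\infty$.

Finally, fix $\pi_0\in(\eta,1/2)$ and let $q^\circ$ have coordinates $(\pi_0,1/2,1/2)$. At $q^\circ$, equality throughout (14) is attainable with either sign of $\ddot\tau$. Choose directions $v^\pm$ with Fisher information $2$ and $\ddot\tau=\pm2L(\pi_0)$. Let $T=q+Ubv^\pm$ for a fair sign $U$. As $q\to q^\circ$ and $b\to0$, with $\beta$ fixed, Taylor expansion gives
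$$E\,D(T\|q)\sim b^2,\qquad I_\beta\sim(1+\beta)b^2,\qquad E\,\tau(T)-\tau(q)\sim\pm L(\pi_0)b^2.\tag{16}$$
Taking $q=q^\circ$ and then $\pi_0\downarrow\eta$ shows that $\rho(\kappa)/\kappa\to L$. ∎

**Proof of Lemma 3.** Monotonicity gives $\lambda_0\ge0$, and $\rho(x)\le c_0+\lambda x$ for all $x\ge0$. Let $H$ denote entropy. Define
$$\Gamma^\pm(q)=\sup E\{\pm\tau(T)+\lambda H(T)\},$$
where $T$ ranges over finitely supported variables in $\mathcal T_\varepsilon$ with mean $q$. For such $T$, $E\,D(T\|q)=H(q)-E\,H(T)$. Applying (4) with $Q=q$ therefore gives
$$\Gamma^+(q)+\Gamma^-(q)\le2c_0+2\lambda H(q).$$

Each $\Gamma^\pm$ is the upper boundary of the convex hull of a compact graph. It is thus concave and upper semicontinuous, and equals the infimum of its affine majorants. So for each $q$ there are functions $u^\pm$ on $\{0,1\}^2$ with
$$t[u^\pm]\ge\pm\tau(t)+\lambda H(t)\ \ \text{for all }t\in\mathcal T_\varepsilon,\qquad q[u^++u^-]<2c_0+2\varepsilon+2\lambda H(q).$$
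The strict inequality persists in a neighborhood of $q$. A partition of unity subordinate to a finite cover by such neighborhoods gives functions $u_q^\pm$, continuous in $q$, with both properties. Set $f_q^\pm(o)=u_q^\pm(o)+\lambda\log q(o)$. Then
$$B_q^\pm(t)\le-\lambda H(t)-\lambda\,t[\log q]=\lambda D(t\|q),$$
and $q[f_q^++f_q^-]<2c_0+2\varepsilon$. ∎

## Appendix B. Proofs of the propositions

**Proof of Proposition 1.** Condition on the covariates. By (8), $E\,W_n\le(1+1/n)^n<3$, so $W_n\le n$ with probability at least $1-3/n$. On this event,
$$\sum_i\log e^0_{q_i}(O_i)\le\log(2n),\qquad\sum_i\log e^{m^*\pm}_{i,q_i}(O_i)\le\log(4Mn).\tag{17}$$
Since $\psi$ is bounded and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the first inequality gives (12).

Fix a sign. Let $t_i^*$ be the minimizer in (7) for $m^*$ and $q_i$, and put
$$\ell_i=\log(t_i^*/q_i),\qquad k_i=D(t_i^*\|q_i)\ge K_i,\qquad b_i=(1-\varepsilon)B^\pm_{q_i}/\lambda.$$
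The function $b_i$ is affine on the convex set $\mathcal F_{m^*i}$. The first-order condition in (7), followed by (6), gives
$$t[\ell_i]-b_i(t)\ge k_i-b_i(t_i^*)\ge\varepsilon k_i\qquad(t\in\mathcal F_{m^*i}).$$
The left side is uniformly Lipschitz in $t\in\mathcal T_\varepsilon$, and $t_i$ is within $1/n$ of $\mathcal F_{m^*i}$. Hence
$$t_i[\ell_i]\ge b_i(t_i)+\varepsilon k_i-C/n.\tag{18}$$

Pinsker's inequality and the lower bound on cell probabilities give $|\ell_i|\le\sqrt{k_i}/(\eta\varepsilon)$. Let $\zeta=\eta^2\varepsilon^3$. By Hoeffding's lemma, the variable
$$\exp\big(\zeta\{t_i[\ell_i]-\ell_i(O_i)-\varepsilon k_i/2\}\big)$$
has conditional mean at most one given the past. Markov's inequality for the product shows that, with probability at least $1-1/n$,
$$\sum_i\{t_i[\ell_i]-\ell_i(O_i)\}\le\frac\varepsilon2\sum_ik_i+\frac{\log n}\zeta.$$
Combining this with (17) and (18) gives $\sum_ib_i(t_i)+(\varepsilon/2)\sum_iK_i\le\log M+C\log n$, which is (11). A union bound over both signs finishes the proof. ∎

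**Proof of Proposition 2.** The likelihood ratio of the mixture to $P_0^n$ is $\prod_{k=1}^sX_k$, where
$$X_k=\frac1J\sum_{j=1}^J\Lambda_{kj},\qquad\Lambda_{kj}=\prod_{i:\,G_i=k}\frac{T_{ij}(O_i)}{Q_i(O_i)}.$$
Under $P_0^n$, given all $(G_i,Q_i,O_i)$, the $\Lambda_{kj}$ are independent and nonnegative with mean one. Unconditionally,
$$E\,\Lambda_{kj}^{1+\beta}=(1+\beta I_\beta/s)^n\le\exp(\beta nI_\beta/s).$$

For independent centered $\xi_j$ and $1\le r\le2$, von Bahr and Esseen (1965) show that $E|\sum_j\xi_j|^r\le2\sum_jE|\xi_j|^r$. Apply this conditionally, and use $|\Lambda-1|^{1+\beta}\le\Lambda^{1+\beta}+1$ and $E\,\Lambda^{1+\beta}\ge1$. We obtain
$$E|X_k-1|^{1+\beta}\le4J^{-\beta}\exp(\beta nI_\beta/s).$$
Telescoping and conditional independence give $E|\prod_kX_k-1|\le\sum_kE|X_k-1|$. Total variation is half the left side, and Jensen's inequality yields (13). ∎

## Appendix C. Proof of Theorem 1

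By passing to subsequences, we may assume that $\kappa_n\to\kappa\in[0,\infty]$. Set $\rho(\infty)=\rho_\infty$. By Lemma 2, the right side of (9) is equivalent to $z\sigma/\sqrt n+L\kappa_n$ if $\kappa=0$, and tends to $\rho(\kappa)>0$ otherwise.

If $s\le n^{1/4}$, then $s\log n=o(\sqrt n)$. If $s>n^{1/4}$, then $\log n\le4\log s=o(\log p)$. Thus (5) gives
$$n^{-1}\log M=\kappa_n+o(\kappa_n+n^{-1/2}).\tag{19}$$

The upper bounds are proved along an arbitrary sequence of laws in $\mathcal P_\cup$. They therefore hold uniformly over $\mathcal P_\cup$, and over its subclass $\mathcal P_\cap$.

**Upper bound when $\kappa=0$.** Write $\varphi_i=\varphi_{q_i}(O_i)$, $R_i=R(t_i,q_i)$, and $\bar R=n^{-1}\sum_iR_i$. Here $B^\pm_{q_i}(t_i)=\pm R_i$. By (11), with probability tending to one,
$$|\bar R|\le\frac{L\log M}{(1-\varepsilon)n}+\frac{C\log n}{n}.\tag{20}$$
Adding the two inequalities in (11) also gives $n^{-1}\sum_iK_i=o_P(1)$.

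The candidate $m^*$ approximates either the propensity score or both arm means. By Pinsker's inequality, the corresponding factor in (3) is at most $C(\sqrt{K_i}+1/n)$ in absolute value. The other factor is bounded, so $n^{-1}\sum_iR_i^2=o_P(1)$.

Now decompose
$$\sum_i(\varphi_i-\Delta_\varepsilon+R_i)=\sum_i\{\tau(t_i)-\Delta_\varepsilon\}+\sum_i\{\varphi_i-t_i[\varphi_{q_i}]\}.$$
This is a martingale with bounded increments if we reveal first $\mathbf V_1,\dots,\mathbf V_n$ and then $O_1,\dots,O_n$. In particular, $n^{-1}\sum_i\varphi_i=\Delta_\varepsilon+o_P(1)$. The total conditional variance, divided by $n$, is
$$\nu_n=\operatorname{var}\{\tau(t_1)\}+\frac1n\sum_i\Big(t_i[\varphi_{q_i}^2]-\{\tau(t_i)-R_i\}^2\Big).$$
Chebyshev's inequality and the bound on $\sum_iR_i^2$ give
$$\nu_n=\frac1n\sum_i\varphi_i^2-\Delta_\varepsilon^2+o_P(1)=\hat\nu+o_P(1).$$
By (12) and Lemma 1, $\nu_n\le\sigma^2+o_P(1)$.

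Replace $\hat\nu$ by $\nu_n$ in Step 3, at a cost of $o_P(n^{-1/2})$. Write $Z=n^{-1/2}\sum_iZ_i$ with independent standard normal $Z_i$, and append the increments $(\sigma^2-\nu_n)_+^{1/2}Z_i$ to the martingale. After division by $\sqrt n$, the increments satisfy the conditional Lindeberg condition. Their conditional variances sum to $\max(\sigma^2,\nu_n)$, which tends to the constant $\sigma^2$ in probability. These are the conditions of the martingale central limit theorem (Hall and Heyde, 1980, Chapter 3), so
$$\sqrt n\,(\tilde\Delta-\Delta_\varepsilon+\bar R)\to N(0,\sigma^2)$$
in distribution. With (20), for all large $n$,
$$r_n(\mathcal P_\cup)\le\frac1{1-2\varepsilon}\left\{\frac{(z+\varepsilon)\sigma}{\sqrt n}+\frac{L\log M}{(1-\varepsilon)n}+\frac{C\log n}n\right\}.$$
Apply (19), let $n\to\infty$, and then let $\varepsilon\downarrow0$.

**Upper bound when $\kappa>0$.** If $\kappa=\infty$, use the sample mean of $f_0$. Its bias is at most $\rho_\infty$ by (15), which involves only conditional means, and its variance tends to zero.

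If $\kappa<\infty$, use the scores of Lemma 3. Proposition 1, (19), and Chebyshev's inequality give
$$\pm\Delta_\varepsilon\le\bar f^\pm+\frac{\lambda\kappa}{1-\varepsilon}+o_P(1),\qquad\bar f^++\bar f^-\le2c_0+2\varepsilon+o_P(1).$$
Therefore
$$|\tilde\Delta-\Delta_\varepsilon|\le c_0+\varepsilon+\frac{(\lambda_0+\varepsilon)\kappa}{1-\varepsilon}+o_P(1).$$
Dividing by $1-2\varepsilon$ and letting $\varepsilon\downarrow0$ gives $\limsup r_n(\mathcal P_\cup)\le c_0+\lambda_0\kappa=\rho(\kappa)$.

**Preliminaries for the lower bounds.** Let $J=\lfloor p/(6s)\rfloor$, so that $\log J\sim\log p$. Since $\log(2s)=o(\log p)$, the bound (13) tends to zero whenever $\beta$ is fixed and
$$\limsup I_\beta/\kappa_n<1.\tag{21}$$

We also use the following testing argument. Suppose that two mixtures of $n$-sample laws from $\mathcal P$ are supported on $\Delta\ge g$ and $\Delta\le-g$, and that their total variation distance is less than $1-2\delta$. Then $r_n(\mathcal P)\ge g$. Otherwise the event $\{\hat\Delta>0\}$ would have probability at least $1-\delta$ under one mixture and at most $\delta$ under the other.

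**Lower bound when $\kappa>0$.** Take $\kappa'\in(0,\kappa)$ and a configuration feasible for $\rho(\kappa')$, with objective value $g>0$. Mix it equally with $(\bar Q,\bar T^-,\bar T^+)$. The resulting configuration has $I^\pm\le\kappa'$ and $E\,\tau(T^\pm)=\pm g$. For small fixed $\beta$, (21) holds for both signs.

Given $Q$, draw independent copies $T_j^+$ and $T_j^-$ for $j\le J$. For each stratum $k$, index $j$, and sign, define the covariate
$$V_{k,j,\pm}=1(G=k)\,\big(\operatorname{logit}\pi_t,\ \mu_{0t},\ \mu_{1t}\big)\quad\text{at }t=T_j^\pm.$$
Set unused covariates and columns to zero. Under $P_{\mathbf j}^\pm$, draw $O$ from $T^\pm_{j_G}$. The sum $\sum_kV_{k,j_k,\pm}$ gives the logit propensity score and both arm means, and so determines the conditional law of $O$. Thus $P_{\mathbf j}^\pm\in\mathcal P_\cap$ when $d\ge3$. When $d<3$, spread each triple over three covariates. This uses $6sJ\le p$ covariates and (1) holds with $s$ of them, so $P_{\mathbf j}^\pm\in\mathcal P_\cup$.

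The ACE under $P_{\mathbf j}^\pm$ is $\pm g$. The null law of $(\mathbf V,O)$ in Proposition 2 is the same for both signs, so the distance between the two mixtures tends to zero. Hence $\liminf r_n\ge g$. Let $g\uparrow\rho(\kappa')$ and then $\kappa'\uparrow\kappa$, using continuity of $\rho$.

**Lower bound when $\kappa=0$.** Fix $\pi_0\in(\eta,1/2)$, $z'\in(0,z)$, and $\beta\in(0,1)$. Put $\sigma_0^2=1/\{4\pi_0(1-\pi_0)\}$ and $u=z'\sigma_0/\sqrt n$. Let $q^\pm$ have coordinates
$$(\pi,\mu_0,\mu_1)=\big(\pi_0,\ \tfrac12\mp\pi_0u,\ \tfrac12\pm(1-\pi_0)u\big).$$
Then $\tau(q^\pm)=\pm u$. This smooth multinomial family has Fisher information $\sigma_0^{-2}$ at $u=0$. Local asymptotic normality gives
$$\operatorname{TV}\{(q^+)^n,(q^-)^n\}\to2\Phi(z')-1<1-2\delta.\tag{22}$$

Let $U_1,\dots,U_J$ be independent fair signs, and use the scalar covariates $V_{k,j}=1(G=k)U_j$, padded with zeros. For each sign, apply Proposition 2 with
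$$Q=q^\pm,\qquad T_j=q^\pm+U_jbv^\pm,\qquad b^2=(1-\beta)\kappa_n,$$
where $v^\pm$ are the directions in (16). These laws lie in $\mathcal T$ for large $n$.

Under $P_{\mathbf j}^\pm$, the conditional law of $O$ depends only on the sign $\sum_kV_{k,j_k}=U_{j_G}$. Both (1) and (2) therefore hold, and $P_{\mathbf j}^\pm\in\mathcal P_\cap$ for every $d\ge1$. By (16), the ACE is
$$\pm\big[u+\{1+o(1)\}(1-\beta)L(\pi_0)\kappa_n\big],$$
and $I_\beta/\kappa_n\to1-\beta^2$, so (21) holds.

Under the two null laws, $\mathbf V$ has the same distribution and is independent of $O$. By (22) and Proposition 2, the distance between the two mixtures is eventually less than $1-2\delta$. Hence
$$r_n(\mathcal P_\cup)\ge r_n(\mathcal P_\cap)\ge\frac{z'\sigma_0}{\sqrt n}+\{1+o(1)\}(1-\beta)L(\pi_0)\kappa_n.$$
Letting $\pi_0\downarrow\eta$, $z'\uparrow z$, and $\beta\downarrow0$ completes the proof. ∎
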